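\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,mathrsfs,bm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assu}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\p}{{\bm{p}}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{frontmatter}

\title{The Critical Decay Rate of the Coefficients in the Stochastic Maximum Principle for Systems Driven by Brownian Motion and Multidimensional Teugels Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sharp threshold is found for the second-order maximum principle for systems driven by a Brownian motion and by the Teugels martingales of an independent multidimensional pure jump L\'evy process with an exponential moment. The control domain is bounded but need not be convex, and there is no terminal constraint. Square summability of the coefficients is in general insufficient, even when the jumps are not controlled. If the coefficients of degree $d$ and their state derivatives decay like $r^{-d}$, the principle, with the exact nonlocal jump term, holds for $r>r_*$ and can fail for $r<r_*$. For exponentially tempered L\'evy densities, $r_*=2\cos\frac{\pi}{3(1+\kappa)}\in[\sqrt3,2]$, where $\kappa\in[1,\infty]$ measures the asymmetry of the tails. No decay rate is sufficient for all L\'evy measures.
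\end{abstract}

\begin{keyword}
Stochastic optimal control\sep Maximum principle\sep L\'evy processes\sep Teugels martingales\sep Orthogonal polynomials.

{\bf MSC 2020}: 93E20\sep 60H10\sep 60G51\sep 49K45\sep 42C05
\end{keyword}

\end{frontmatter}

\section{Introduction}

When the control domain is not convex and the control acts on the diffusion coefficient, one adjoint process is not enough to state a maximum principle. Peng \cite{Peng} showed that the Hamiltonian has to be corrected by a term which is quadratic in the change of the diffusion coefficient and involves a second-order adjoint process.

For jump diffusions, Situ \cite{Situ} treated uncontrolled jumps, and Tang and Li \cite{TL} treated controlled jumps. Song, Tang and Wu \cite{STW} pointed out that a moment estimate in \cite{TL} is incorrect, and proved a principle for progressive controls. Ma, Meng and Tang \cite{MMT} recently showed that, for predictable controls, the quadratic jump term of \cite{TL} must be replaced by an exact Taylor remainder. They proved the corrected principle for a finite L\'evy measure, under boundedness, high-order smoothness and invertibility assumptions on the coefficients. Their correction concerns controlled jumps. If the jumps are not controlled, all these conditions reduce to Peng's inequality.

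Nualart and Schoutens \cite{NS} represented the square integrable functionals of a L\'evy process by its Teugels martingales, and Meng and Tang \cite{MT} studied convex control problems driven by them. Lin extended the representation to several dimensions \cite{Lin1} and then stated a second-order maximum principle for nonconvex control domains \cite{Lin2}. The only summability required in \cite{Lin2} is an $\ell^2$ bound on the sequence of coefficients and on its derivatives, since the $\ell^4$ bounds listed there follow from the $\ell^2$ bounds. This guarantees only two moments for the jumps of the state.

This paper determines how much decay of the coefficients is needed. The noise consists of a Brownian motion and an independent pure jump L\'evy process whose L\'evy measure $\nu$ has an exponential moment. The initial state is fixed, the control domain is bounded and the terminal state is free. There are three main results.

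First, suppose that $a(z)$ bounds the linear growth of the jump coefficient and $b(z)$ bounds its Lipschitz constant, where $0\le b\le a\in L^2(\nu)$. The corrected principle holds for all such problems if and only if
\[
\int a\,b^2\,d\nu<\infty
\]
(Corollary \ref{cor:iff}). The positive half needs only two derivatives, and needs neither a finite L\'evy measure nor invertibility; on the other hand, \cite{MMT} allows random coefficients and unbounded controls. In the counterexample the jumps are uncontrolled, the data are smooth, both adjoint equations have explicit square integrable solutions, and Peng's inequality itself fails. Hence Theorem 4.1 of \cite{Lin2} is false even for uncontrolled jumps, where the correction of \cite{MMT} changes nothing.

Secondly, there is a critical ratio $r_*$ for geometric decay of the Teugels coefficients (Theorem \ref{thm:rate}). It is at least $\sqrt3$ as soon as some exponential moment of $\nu$ is infinite. For exponentially tempered densities, in every dimension,
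\[
r_*=2\cos\frac{\pi}{3(1+\kappa)},
\]
where $\kappa$ is the largest ratio between the exponential decay rates of $\nu$ in opposite directions. Thus $r_*=\sqrt3$ for symmetric variance gamma noise, and $r_*=2$ for gamma noise.

Finally, for any prescribed decay of the coefficients, however fast, there is a compound Poisson process with bounded jumps for which the principle fails. So \cite{Lin2} cannot be repaired by a decay condition that is independent of $\nu$.

Several ingredients come from earlier work. The form of the nonlocal term is that of \cite{MMT}. Defining the second-order adjoint process as a conditional quadratic form and using its stochastic continuity follows \cite{DM,FHT}. Exponential growth of $L^q$ norms, $q>2$, is known for Hermite and Laguerre polynomials; see \cite{HZ}. The conformal map in Section \ref{sec:rate} is the one behind the Meixner--Pollaczek generating function, and its symmetric case was used for polynomial approximation by Bizeul and Klartag \cite{BK}.

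Section \ref{sec:teugels} recalls the Teugels martingales and the associated BSDEs. Section \ref{sec:prelim} states the control problem and proves a weighted estimate for variations of the state. The maximum principle is proved in Section \ref{sec:mp}, and the counterexample is constructed in Section \ref{sec:ex}. Section \ref{sec:rate} computes the critical rate, and Section \ref{sec:concl} concludes.

\section{Multidimensional Teugels martingales and BSDEs}\label{sec:teugels}

Let $W$ be a standard Brownian motion of dimension at least one. Let $L$ be an independent $\R^n$-valued L\'evy process without Gaussian part, with L\'evy measure $\nu$, jump measure $N$ and compensated jump measure $\tilde N$. We work on $[0,T]$ with the augmented filtration $(\F_t)$ of $X=(W,L)$. We write $\E_\tau=\E[\,\cdot\,|\F_\tau]$, $\jb{x}=1+|x|$, and $\|\cdot\|_j$ for the norm of $L^j(\nu)$. The following is assumed throughout.

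\begin{assu}\label{as:exp}
$\int_{|z|>1}e^{\epsilon|z|}\nu(dz)<\infty$ for some $\epsilon>0$.
\end{assu}

Orthonormalize the monomials $z^\p$, $|\p|\ge1$, in $L^2(\nu)$ in graded lexicographical order, omitting those that depend linearly on their predecessors. Call the resulting polynomials $\pi_\p$. The Teugels martingales of $X$ are the components of $W$ together with
\[
H^\p(t)=\int_0^t\!\!\int\pi_\p(z)\,\tilde N(ds,dz).
\]
Each has predictable quadratic variation $t$, which is the normalization under which the adjoint equations of \cite{Lin2} are written.

The $\pi_\p$ form a basis of $L^2(\nu)$. Indeed, if $f$ is orthogonal to all of them, then each finite signed measure $z_if(z)\nu(dz)$ has an exponential moment and all its moments vanish, so $f=0$. Consequently
\begin{equation}\label{eq:dict}
\sum_\p\gamma^\p\,dH^\p=\int c(z)\,\tilde N(dt,dz),\qquad c=\sum_\p\gamma^\p\pi_\p,\qquad \|c\|_2^2=\sum_\p|\gamma^\p|^2,
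\end{equation}
and every $c\in L^2(\nu)$ arises in this way. Sequences indexed by $\p$ are always measured in the $\ell^2$ norm.

By \eqref{eq:dict}, the standard theory of BSDEs with jumps \cite{BBP} gives the following.

\begin{lem}\label{lem:bsde}
Let $\chi\in L^2(\F_T)$. Let $F(t,p,q,Z)$ be progressive and uniformly Lipschitz in $(p,q,Z)$, with $F(\cdot,0,0,0)$ square integrable. Then
\[
-dp=F(t,p,q,Z)\,dt-q\,dW-\sum_\p Z^\p dH^\p,\qquad p(T)=\chi,
\]
has a unique square integrable solution. For every stopping time $\tau\le T$,
\[
\E_\tau\Big[\sup_{t\ge\tau}|p(t)|^2+\int_\tau^T(|q|^2+|Z|^2)\,dt\Big]\le C\,\E_\tau\Big[|\chi|^2+\int_\tau^T|F(t,0,0,0)|^2dt\Big].
\]
\end{lem}

We also use Kunita's inequality \cite[Theorem 4.4.23]{App}: for predictable $k$ and $j\ge2$,
\begin{equation}\label{eq:kunita}
\E\sup_{t\le T}\Big|\int_0^t\!\!\int k(s,z)\,\tilde N(ds,dz)\Big|^j\le C_j\,\E\int_0^T\big(\|k(s)\|_2^j+\|k(s)\|_j^j\big)ds .
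\end{equation}

\section{The control problem and preliminary lemmas}\label{sec:prelim}

An admissible control is a predictable process with values in a nonempty Borel subset $\cU$ of a Euclidean space. The state equation and the cost to be minimized are
\begin{gather}
dx(t)=g(x(t-),v(t))\,dt+\sigma(x(t-),v(t))\,dW(t)+\sum_\p\gamma^\p(x(t-),v(t))\,dH^\p(t),\label{eq:state}\\
J(v)=\E\Big[\int_0^T\ell(x(t),v(t))\,dt+h(x(T))\Big],\notag
\end{gather}
where $x(0)=x_0\in\R^m$ is given. Write $\gamma=(\gamma^\p)$. By a \emph{problem} we mean data satisfying the next assumption, which is Assumption 3.1 of \cite{Lin2} for a bounded control domain.

\begin{assu}\label{as:data}
The set $\cU$ is bounded. The functions $g,\sigma,\gamma^\p,\ell,h$ are twice differentiable in $x$, and they and these derivatives are continuous in $(x,v)$. The functions $g,\sigma,\gamma,\ell_x,h_x$ are bounded by $C\jb{x}$, and $\ell,h$ by $C\jb{x}^2$. The first and second derivatives of $g,\sigma,\gamma$, and $\ell_{xx},h_{xx}$, are bounded.
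\end{assu}

Let $c(x,v,z)$ be a jointly measurable version of $\sum_\p\gamma^\p(x,v)\pi_\p(z)$. Let $a,b$ be Borel functions with $0\le b\le a\in L^2(\nu)$. We say that the problem has \emph{envelopes} $(a,b)$ if, for all $x,x',v$,
\begin{equation}\label{eq:env}
|c(x,v,\cdot)|\le a\jb{x},\qquad |c(x,v,\cdot)-c(x',v,\cdot)|\le b\,|x-x'|\qquad\nu\text{-a.e.}
\end{equation}
By the compensation formula, these bounds hold almost surely at every jump when $x,x',v$ are predictable processes. In the lemmas of this section and the next, the problem has envelopes satisfying
\begin{equation}\label{eq:third}
\int a\,b^2\,d\nu<\infty .
\end{equation}

Fix an admissible control $u$ with trajectory $y$. The usual $L^2$ estimate gives
\begin{equation}\label{eq:y}
\E_\tau\sup_{s\ge\tau}\jb{y(s)}^2\le C\jb{y(\tau)}^2
\end{equation}
for stopping times $\tau\le T$. A c\`adl\`ag adapted process $\xi$ on $[\tau,T]$ is called a \emph{variation} if
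\[
d\xi=k_1\,ds+k_2\,dW+\int k_3(s,z)\,\tilde N(ds,dz),\qquad |k_1|+|k_2|\le C|\xi(s-)|,\quad |k_3(s,z)|\le b(z)|\xi(s-)|,
\]
with predictable $k_i$. The difference of two solutions of \eqref{eq:state} with the same control is a variation. So is every solution of the linearized equation
\begin{equation}\label{eq:lin}
d\eta=g_x\eta(s-)\,ds+\sigma_x\eta(s-)\,dW+\sum_\p\gamma^\p_x\eta(s-)\,dH^\p ,
\end{equation}
in which the coefficients are evaluated at $(y(s-),u(s))$.

\begin{lem}\label{lem:mom}
Every variation satisfies $\E_\tau\sup_{s\ge\tau}|\xi(s)|^2\le C|\xi(\tau)|^2$. Suppose that $\nu(E)<\infty$ and that $b$ is bounded outside $E$. If $\theta$ is the time of the first jump of $L$ after $\tau$ with size in $E$, then
\[
\E_\tau\sup_{\tau\le s<\theta,\ s\le T}|\xi(s)|^j\le C_{E,j}|\xi(\tau)|^j,\qquad j\ge2 .
\]
\end{lem}

\noindent Proof. The first estimate follows from Doob's and Gronwall's inequalities. Before $\theta$, the process $\xi$ satisfies the same equation with the jump integral restricted to $E^c$ and with the additional drift $-\int_Ek_3\,d\nu$. Since $\int_Eb\,d\nu<\infty$ and $b1_{E^c}\in L^2(\nu)\cap L^j(\nu)$, the second estimate follows from \eqref{eq:kunita}, the Burkholder--Davis--Gundy inequality and Gronwall's inequality. $\Box$

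\medskip
The set $E_1=\{a>1\}$ has finite measure, and $(1+a)(1+b)^2$ is integrable on it by \eqref{eq:third}. Choose numbers $1\le b_1<b_2<\cdots\to\infty$ with $\int_{\{b>b_j\}}(1+a)(1+b)^2d\nu\le2^{-j}$, and put $w=1+\sum_j1_{\{b>b_j\}}$. Then $w=1$ outside $E_1$, the function $b$ is bounded on each set $\{w\le R\}$, and
\begin{equation}\label{eq:w}
\int_{E_1}w\,(1+a)(1+b)^2\,d\nu<\infty .
\end{equation}
The next estimate takes the place of the fourth and eighth moment bounds of the classical argument.

\begin{lem}\label{lem:weight}
Let $\Lambda\ge0$ be progressive, with $\E_{\tau'}\int_{\tau'}^T\Lambda^2ds\le C\jb{y(\tau')}^2$ for all stopping times $\tau'\le T$. Let $\xi$ be a variation on $[\tau,T]$, and let $M(s)$ be the product of the numbers $w(\Delta L)$ over the jumps of $L$ in $(\tau,s]$. Then
\[
\E_\tau\Big[M(T)|\xi(T)|^2+\int_\tau^TM\Lambda|\xi|^2ds\Big]\le C\jb{y(\tau)}|\xi(\tau)|^2 .
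\]
\end{lem}

\noindent Proof. Let $\tau_0=\tau$, and let $\tau_1<\tau_2<\cdots$ be the later times of jumps with size in $E_1$. Put $I_j=[\tau_j,\tau_{j+1})\cap[0,T]$ and $V=M\jb{y}|\xi|^2$. The process $M$ is constant on $I_j$. The Cauchy--Schwarz inequality, \eqref{eq:y} and the fourth moment bound of Lemma \ref{lem:mom} therefore give, on $\{\tau_j\le T\}$,
\begin{equation}\label{eq:piece}
\E_{\tau_j}\Big[\sup_{I_j}V+\int_{I_j}M\Lambda|\xi|^2ds\Big]\le CV(\tau_j).
\end{equation}
A jump of size $z$ multiplies $V$ by at most $w(z)(1+a(z))(1+b(z))^2$. By the compensation formula, \eqref{eq:w} and \eqref{eq:piece},
\[
\E_\tau[V(\tau_{j+1});\tau_{j+1}\le t]\le C\int_0^t\E_\tau[V(s-);\tau_j<s\le\tau_{j+1}]\,ds\le C\int_0^t\E_\tau[V(\tau_j);\tau_j\le s]\,ds .
\]
By induction, $\E_\tau[V(\tau_j);\tau_j\le t]\le V(\tau)(Ct)^j/j!$. Summing \eqref{eq:piece} over $j$ proves the lemma. $\Box$

\section{Adjoint processes and the maximum principle}\label{sec:mp}

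The Hamiltonian and the first-order adjoint equation are
\begin{gather}
\cH(s,x,v)=\ell(x,v)+p(s-)\cdot g(x,v)+q(s)\cdot\sigma(x,v)+\sum_\p Z^\p(s)\cdot\gamma^\p(x,v),\notag\\
-dp=\cH_x(s,y(s-),u(s))\,ds-q\,dW-\sum_\p Z^\p dH^\p,\qquad p(T)=h_x(y(T)).\label{eq:p}
\end{gather}
By Lemma \ref{lem:bsde} and \eqref{eq:y}, equation \eqref{eq:p} has a unique solution, $|p(\tau)|\le C\jb{y(\tau)}$, and
\[
\Lambda(s)=1+|p(s-)|+|q(s)|+|Z(s)|
\]
satisfies the hypothesis of Lemma \ref{lem:weight}. The series in $\cH$ and its first two derivatives converge locally uniformly in $x$. Hence $\cH$ is $C^2$ in $x$, and $|\cH_{xx}|\le C\Lambda$. Derivatives written without arguments are evaluated along $(y,u)$.

Let $\Phi(t,\cdot)$ be the matrix solution of \eqref{eq:lin} with $\Phi(t,t)=I$. The second-order adjoint process is
\begin{equation}\label{eq:P}
P(t)=\E_t\Big[\Phi(t,T)^\top h_{xx}\Phi(t,T)+\int_t^T\Phi(t,s)^\top\cH_{xx}\Phi(t,s)\,ds\Big],
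\end{equation}
provided that the integrals converge absolutely. This is the dual form of the second-order adjoint equation of \cite{TL}, and we take it as the definition.

To define the jump term, let $\tau\le T$ be a stopping time and let $\zeta\in L^2(\F_\tau;\R^m)$. Let $y^\zeta$ solve \eqref{eq:state} on $[\tau,T]$ with control $u$ and $y^\zeta(\tau)=y(\tau)+\zeta$. Put
\[
\cR_\tau(\zeta)=\E_\tau\Big[h(y^\zeta(T))-h(y(T))+\int_\tau^T\big(\ell(y^\zeta,u)-\ell(y,u)\big)ds\Big]-p(\tau)\cdot\zeta .
\]
Two such variables agree almost surely on the set where their pairs $(\tau,\zeta)$ agree. For $v\in\cU$ and $f=\sigma,c,\cH$, write $\delta f(s)=f(y(s-),v)-f(y(s-),u(s))$. Enumerate the jumps of $L$ by stopping times and form the process
\begin{equation}\label{eq:sum}
\sum_{s\le t,\ \Delta L(s)\ne0}\cR_s\big(\delta c(s,\Delta L(s))\big).
\end{equation}
If it has locally integrable variation and an absolutely continuous compensator, we denote the predictable density of the compensator by $\cN(t,v)$. This is the nonlocal term of \cite{MMT}, written without a random field. It vanishes when $c$ does not depend on the control.

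We say that \emph{the maximum principle holds} for a problem if, for every optimal control $u$ and every $v\in\cU$, both $P$ and $\cN(\cdot,v)$ exist and
\begin{equation}\label{eq:MP}
\delta\cH(t)+\tfrac12\tr\big(P(t)\,\delta\sigma(t)\,\delta\sigma(t)^\top\big)+\cN(t,v)\ge0\qquad\text{a.s., for a.e. }t .
\end{equation}

\begin{lem}\label{lem:R}
For $\zeta,\zeta'\in L^2(\F_\tau;\R^m)$,
\begin{align}
|\cR_\tau(\zeta)-\cR_\tau(\zeta')|&\le C\big(\jb{y(\tau)}+|\zeta|+|\zeta'|\big)|\zeta-\zeta'|,\label{eq:R1}\\
|\cR_\tau(\zeta)-\cR_\tau(\zeta')|&\le C\jb{y(\tau)}\big(|\zeta|+|\zeta'|\big)|\zeta-\zeta'|.\label{eq:R2}
\end{align}
The process $P$ exists, is right-continuous in probability, and satisfies $|P(t)|\le C\jb{y(t)}$. At a jump of size $z$,
\begin{equation}\label{eq:R3}
|\cR_s(\delta c(s,z))|\le C\jb{y(s-)}^3a(z)^2 .
\end{equation}
Consequently $\cN$ exists and $|\cN(s,v)|\le C\jb{y(s-)}^3$.
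\end{lem}

\noindent Proof. The processes $\xi=y^\zeta-y$, $\xi'=y^{\zeta'}-y$ and $\xi-\xi'$ are variations. Inequality \eqref{eq:R1} follows from the definition of $\cR$, the linear growth of $h_x$ and $\ell_x$, and the $L^2$ estimates.

Let $\varrho_h$ be the first-order Taylor remainder of $h$ at $y(T)$, and let $\varrho_s$ be that of $\cH(s,\cdot,u(s))$ at $y(s)$. It\^o's formula for $p\cdot\xi$ gives
\begin{equation}\label{eq:Rrep}
\cR_\tau(\zeta)=\E_\tau\Big[\varrho_h(\xi(T))+\int_\tau^T\varrho_s(\xi(s))\,ds\Big].
\end{equation}
We have $|\varrho_s(\xi)-\varrho_s(\xi')|\le C\Lambda(s)(|\xi|+|\xi'|)|\xi-\xi'|$, and the same bound without $\Lambda$ holds for $\varrho_h$. The Cauchy--Schwarz inequality and Lemma \ref{lem:weight} now give \eqref{eq:R2}.

Lemma \ref{lem:weight}, applied to the columns of $\Phi$, gives the existence of $P$ and its bound. Let $\Xi$ be the random matrix inside the expectation in \eqref{eq:P}. For $t'>t$, the flow property gives
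\[
\E_{t'}\Xi=\Phi(t,t')^\top P(t')\Phi(t,t')+\int_t^{t'}\Phi(t,s)^\top\cH_{xx}\Phi(t,s)\,ds .
\]
As $t'\downarrow t$, the left side tends to $P(t)$ in $L^1$, the integral tends to zero, and $\Phi(t,t')\to I$ almost surely. So $P(t')\to P(t)$ in probability.

At a jump of size $z$ we have $|\delta c|\le2a(z)\jb{y(s-)}$ and $\jb{y(s)}\le(1+a(z))\jb{y(s-)}$. Since $\cR_s(0)=0$, inequality \eqref{eq:R3} follows from \eqref{eq:R2} if $a(z)\le1$, and from \eqref{eq:R1} if $a(z)>1$. The variation of \eqref{eq:sum} is therefore dominated by $C\iint\jb{y(s-)}^3a^2\,dN$, which proves the last assertion. $\Box$

\begin{lem}\label{lem:exp}
Fix $t<T$ and $K<\infty$. Let $\zeta_\varepsilon$ be $\F_{t+\varepsilon}$-measurable, vanish on $\{\jb{y(t+\varepsilon)}>K\}$, and satisfy $\E|\zeta_\varepsilon|^8=O(\varepsilon^4)$. Then, as $\varepsilon\downarrow0$,
\[
\E\,\cR_{t+\varepsilon}(\zeta_\varepsilon)=\tfrac12\E\big[\zeta_\varepsilon^\top P(t+\varepsilon)\zeta_\varepsilon\big]+o(\varepsilon).
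\]
\end{lem}

\noindent Proof. Let $\xi=y^{\zeta_\varepsilon}-y$, and let $\eta=\Phi(t+\varepsilon,\cdot)\zeta_\varepsilon$. Extend both by zero before $t+\varepsilon$. By \eqref{eq:P} and \eqref{eq:Rrep}, we must show that
\[
\E\int_0^T|D(s)|\,ds=o(\varepsilon),\qquad D(s)=\varrho_s(\xi(s))-\tfrac12\eta(s)^\top\cH_{xx}\eta(s),
\]
together with the corresponding statement for $h$, whose proof is the same.

Fix $R\ge1$, and let $\theta$ be the time of the first jump after $t+\varepsilon$ with size in $\{w>R\}$. We have $|D|\le C\Lambda(|\xi|^2+|\eta|^2)$, and $M(s)>R$ for $s\ge\theta$. By Lemma \ref{lem:weight}, the times $s\ge\theta$ contribute at most $CK\varepsilon/R$.

Let $|\cdot|_{(j)}$ denote the $L^j(\Omega)$ norm of the supremum over $s<\theta$, $s\le T$. Lemma \ref{lem:mom} gives $|\xi|_{(8)}+|\eta|_{(8)}\le C_R\varepsilon^{1/2}$. The process $\xi-\eta$ starts from zero and solves \eqref{eq:lin} with additional coefficients of norm at most $C|\xi(s-)|^2$. The $L^2$ estimate, stopped at $\theta$, gives $|\xi-\eta|_{(2)}\le C_R\varepsilon$. By interpolation, $|\xi-\eta|_{(4)}\le C_R\varepsilon^{2/3}$. Now
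\[
|D|\le C\Lambda(|\xi|+|\eta|)|\xi-\eta|+\varpi|\xi|^2,\qquad
\varpi(s)=\sup_{|x|\le|\xi(s)|}\big|\cH_{xx}(s,y(s)+x,u(s))-\cH_{xx}(s,y(s),u(s))\big| .
\]
Since $\varpi\le C\Lambda$ and $\xi\to0$ in measure, $\varpi\to0$ in $L^2([0,T]\times\Omega)$. By H\"older's inequality, the times $s<\theta$ contribute $o(\varepsilon)$ for each fixed $R$. Let $R\to\infty$. $\Box$

\begin{theorem}\label{thm:mp}
Let Assumptions \ref{as:exp} and \ref{as:data} hold, and let the problem have envelopes $(a,b)$ with $\int ab^2d\nu<\infty$. Then the maximum principle \eqref{eq:MP} holds.
\end{theorem}

\noindent\textbf{Proof.} Let $u$ be optimal and fix $v\in\cU$. The processes $P$ and $\cN$ exist by Lemma \ref{lem:R}.

\textsl{Step 1. A stopped spike variation.} For each integer $K$, the process
\[
F^K(s)=\big(\delta\cH(s),\ \cN(s,v),\ \delta\sigma(s)\delta\sigma(s)^\top\big)1_{\{\jb{y(s-)}\le K\}}
\]
is integrable on $[0,T]\times\Omega$. Almost every $t<T$ is therefore a Lebesgue point of $s\mapsto F^K(s)\in L^1(\Omega)$ for all $K$. Fix such a $t$, integers $K,j\ge1$, and an event $G\in\F_t$ contained in $\{\jb{y(t)}<K\}$. Put
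\[
E_j=\{a>1/j\},\qquad\mu_j=\int_{E_j^c}a^2\,d\nu .
\]
Below, constants $C$ may depend on $K$ but not on $j$ or $\varepsilon$, and $o(\varepsilon)$ refers to fixed $K$ and $j$.

Let $\theta$ be the time of the first jump after $t$ with size in $E_j$, and let $\theta'=\inf\{s>t:\jb{y(s)}>K\}$. Put $\rho=(t+\varepsilon)\wedge\theta\wedge\theta'$ on $G$, and $\rho=t$ outside $G$. Then $\jb{y(s-)}\le K$ on $(t,\rho]$, and $(\rho-t)/\varepsilon\to1_G$ boundedly. Hence
\begin{equation}\label{eq:leb}
\frac1\varepsilon\int_t^\rho F^K(s)\,ds\to1_GF^K(t)\quad\text{in }L^1(\Omega).
\end{equation}
Let $u^\varepsilon=v$ on $(t,\rho]$ and $u^\varepsilon=u$ elsewhere, and let $y+\xi$ be its trajectory. With $\zeta=\int_t^\rho\delta\sigma\,dW$, the $L^2$ estimates give
\begin{equation}\label{eq:spike}
\E\sup_{s\le\rho}|\xi(s)|^2\le C\varepsilon,\qquad
\E\Big|\xi(\rho)-\zeta-\int_t^\rho\!\!\int\delta c\,\tilde N(ds,dz)\Big|^2\le C\varepsilon^2 .
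\end{equation}
Since $\delta\sigma$ is bounded on $(t,\rho]$, we also have $\E|\zeta|^8\le C\varepsilon^4$.

\textsl{Step 2. The cost variation.} It\^o's formula for $p\cdot\xi$ on $[t,\rho]$ gives
\[
0\le J(u^\varepsilon)-J(u)=\E\int_t^\rho\big[\cH(s,y+\xi,v)-\cH(s,y,u)-\cH_x\cdot\xi\big]ds+\E\,\cR_\rho(\xi(\rho)).
\]
The integrand differs from $\delta\cH$ by at most $C(\Lambda+|\xi|)|\xi|$. By \eqref{eq:spike}, the resulting error is at most $C\varepsilon(\E\int_t^{t+\varepsilon}\Lambda^2ds)^{1/2}+C\varepsilon^2$. Thus
\begin{equation}\label{eq:var}
0\le\E\int_t^\rho\delta\cH\,ds+\E\big[\cR_\rho(\xi(\rho));G\big]+o(\varepsilon).
\end{equation}

\textsl{Step 3. The spike ends with a jump in $E_j$.} Let $G_1=G\cap\{\rho=\theta\}$ and $z=\Delta L(\theta)$. On $G_1$ we have $|\xi(\theta)-\delta c(\theta,z)|\le(1+a(z))|\xi(\theta-)|$. By \eqref{eq:R1} and the compensation formula,
\[
\E\big[|\cR_\theta(\xi(\theta))-\cR_\theta(\delta c(\theta,z))|;G_1\big]\le C\int_{E_j}(1+a)^2d\nu\;\E\int_t^\rho(1+|\xi|)|\xi|\,ds=o(\varepsilon).
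\]
The variable $\cR_\theta(\delta c(\theta,z))1_{G_1}$ is the sum of those terms of \eqref{eq:sum} for which $s\in(t,\rho]$ and $\Delta L(s)\in E_j$. By \eqref{eq:R3}, the other terms with $s\in(t,\rho]$ contribute at most $C\mu_j\varepsilon$ in expectation. Hence
\begin{equation}\label{eq:G1}
\E\big[\cR_\rho(\xi(\rho));G_1\big]\le\E\int_t^\rho\cN(s,v)\,ds+C\mu_j\varepsilon+o(\varepsilon).
\end{equation}

\textsl{Step 4. The spike contains no jump in $E_j$.} On $G_2=G\setminus G_1$ we have $\jb{y(\rho)}\le2K$, and the part of the jump integral in \eqref{eq:spike} over $E_j$ reduces to its compensator. So
\[
\E\big[|\xi(\rho)-\zeta|^2;G_2\big]\le C\mu_j\varepsilon+o(\varepsilon).
\]
By \eqref{eq:R2}, replacing $\xi(\rho)$ by $\zeta$ in $\E[\cR_\rho(\xi(\rho));G_2]$ makes an error of at most $C\sqrt{\mu_j}\,\varepsilon+o(\varepsilon)$.

Let $G_3=G\cap\{\theta\wedge\theta'>t+\varepsilon\}\subset G_2$. Then $\mathbb P(G\setminus G_3)\to0$. Since $|\cR_\rho(\zeta)|\le C|\zeta|^2$ on $G_2$, the set $G_2\setminus G_3$ contributes $o(\varepsilon)$. On $G_3$, apply Lemma \ref{lem:exp} to $\zeta1_{G_3}$. By Lemma \ref{lem:R}, the matrices $P(t+\varepsilon)1_{G_3}$ are uniformly bounded and tend to $P(t)1_G$ in probability. The It\^o isometry then yields
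\begin{equation}\label{eq:G2}
\E\big[\cR_\rho(\xi(\rho));G_2\big]\le\tfrac12\E\int_t^\rho\tr\big(P(t)\,\delta\sigma(s)\delta\sigma(s)^\top\big)ds+C\sqrt{\mu_j}\,\varepsilon+o(\varepsilon).
\end{equation}

\textsl{Step 5. Taking limits.} Insert \eqref{eq:G1} and \eqref{eq:G2} in \eqref{eq:var}, divide by $\varepsilon$, and use \eqref{eq:leb}. Then let $j\to\infty$, so that $\mu_j\to0$. The left side of \eqref{eq:MP} thus has a nonnegative integral over $G$. Since $G$ and $K$ are arbitrary, \eqref{eq:MP} follows. $\Box$

\section{Failure of the maximum principle with uncontrolled jumps}\label{sec:ex}

The example uses one large jump in two ways. The jump amplifies a small perturbation of the state, so that the state leaves the region seen by the adjoint equations. The same jump makes the first-order adjoint process large, and so raises the price of leaving that region.

\begin{theorem}\label{thm:ex}
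Let $\alpha,\beta\in L^2(\nu)$ be real functions with $\int|\alpha|\beta^2d\nu=\infty$. There is a problem on $\R^4$ with $\cU=\{0,1\}$, with $C^\infty$ data satisfying Assumption \ref{as:data}, and with the jump coefficient
\[
c(x,v,z)=(0,\ x_2\beta(z),\ \alpha(z),\ 0)^\top,
\]
that has the following properties.

1) $J(v)\ge J(0)+\E\int_0^Tv^2dt$ for every admissible $v$. In particular, $u=0$ is the unique optimal control.

2) Both adjoint equations have square integrable solutions, $P$ is deterministic, and $\cN=0$.

3) For $v=1$ and all $t\le T/4$, the left side of \eqref{eq:MP} is at most $-1$.
\end{theorem}

\noindent\textbf{Proof.} Choose three smooth functions on $\R$.
\begin{itemize}
\item $\chi$ has compact support, equals $1$ on $[0,T/4]$, and vanishes on $[T/2,\infty)$.
\item $\psi(s)=s^2$ for $|s|\le1$, $\psi$ is constant for large $|s|$, and $s^2\wedge1\le\psi(s)\le2(s^2\wedge1)$.
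\item $0\le\varphi\le1$, $\varphi=0$ on $[-\frac12,\frac12]$, and $\varphi=1$ outside $(-1,1)$.
\end{itemize}
A constant $K>0$ and a smooth function $\epsilon:\R\to(0,1]$ with bounded first and second derivatives will be chosen below. Put
\[
f(x_2,x_3)=K\tanh(x_3)\,\psi(x_2)\,\varphi\big(x_2/\epsilon(x_3)\big).
\]
The system starts from $x(0)=0$ and is
\begin{equation}\label{eq:exsys}
\begin{aligned}
dx_1&=dt,&\qquad dx_2&=\chi(x_1)\,v\,dW_1+x_2(t-)\int\beta(z)\,\tilde N(dt,dz),\\
dx_3&=\int\alpha(z)\,\tilde N(dt,dz),&dx_4&=f(x_2,x_3)\,dt .
\end{aligned}
\end{equation}
The cost is
\[
J(v)=\E\Big[\int_0^Tv^2dt+x_3(T)x_4(T)-2\psi(x_2(T))\Big].
\]
To check Assumption \ref{as:data}, put $\varphi_0(s)=s^2(1-\varphi(s))$. For $0<e\le1$ we have $\psi(s)\varphi(s/e)=\psi(s)-e^2\varphi_0(s/e)$. The last term is homogeneous of degree two in $(s,e)$ and is supported in $\{|s|\le e\}$. So its derivatives up to order two are bounded for $0<e\le1$, and the same is true of $f$. The remaining conditions are immediate from \eqref{eq:dict}.

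\textsl{Step 1. An infinite mixed moment.} For $t\ge T/2$, let $A(t)=\int_{T/2}^t\int\alpha\,d\tilde N$, and let $B(t)$ be the stochastic exponential of $\int_{T/2}^t\int\beta\,d\tilde N$. Then $\E B(t)^2=e^{\|\beta\|_2^2(t-T/2)}$. We claim that
\begin{equation}\label{eq:inf}
\E\big[|A(t)|B(t)^2\big]=\infty,\qquad t>T/2 .
\end{equation}
The set $E=\{|\alpha|>1\}\cup\{|\beta|>1/2\}$ has finite measure, and $|\alpha|\beta^2$ is integrable outside it. Since $(1+\beta)^2\ge\beta^2/2-1$, it follows that
\[
\int_E|\alpha+s|(1+\beta)^2d\nu=\infty\qquad\text{for every }s\in\R .
\]
Condition on the event, of positive probability, that $(T/2,t]$ contains exactly one jump with size in $E$. This size $z$ has law $\nu|_E/\nu(E)$. Moreover $A(t)=\alpha(z)+A'$ and $B(t)=(1+\beta(z))B'$, where $(A',B')$ is independent of $z$ and $B'>0$. Integrating first in $z$ gives \eqref{eq:inf}.

\textsl{Step 2. Choosing the cutoff.} Let $\mu$ be the restriction of $dt\otimes\mathbb P$ to $\{T/2\le t\le T,\ |B(t)|\ge1\}$. Then $S=\int B^2d\mu$ and $\int|A|\,d\mu$ are finite, while $\int|A|B^2d\mu=\infty$ by \eqref{eq:inf}. For $0<s\le1$ and $x\in\R$, put
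\[
\Theta(s,x)=\int|x+A|\,(B^2\wedge s^{-2})\,d\mu .
\]
Then $\Theta(s,0)\to\infty$ as $s\downarrow0$, and
\[
\Theta(s,x)\ge\max\Big\{\Theta(s,0)-|x|S,\ \ |x|\int d\mu-\int|A|\,d\mu\Big\}.
\]
Hence $\inf_x\Theta(s,x)\to\infty$. Choose $1\ge s_1>s_2>\cdots\to0$ with $\inf_x\Theta(s_j,x)\ge jS+2$. Put $\epsilon(x)=\sum_{i\in\mathbb Z}s_{|i|+1}\varphi_1(x-i)$, where $\varphi_1\ge0$ is smooth, is supported in $(-1,1)$, and has integer translates summing to one. Then $\epsilon(x)\le s_{j+1}$ for $|x|\ge j$.

Note that $x_3f(x_2,x_3)\ge0$ everywhere. Let $s_{j+1}\le|\xi|\le s_j$. Where $|B|\ge1$ and $|x+A|\ge j$, the factor $\varphi$ in $f(\xi B,x+A)$ equals one, and so
\[
(x+A)f(\xi B,x+A)\ge\tfrac K2\,\xi^2\,|x+A|\,(B^2\wedge s_j^{-2}).
\]
The $\mu$-integral of the left side is therefore at least $\frac K2\xi^2(\Theta(s_j,x)-jS)\ge K\xi^2$. For $|\xi|\ge s_1$, the same argument with $j=1$ gives the lower bound $Ks_1^2$. Thus
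\begin{equation}\label{eq:pen}
\E\int_{T/2}^T(x+A)f(\xi B,x+A)\,dt\ge Ks_1^2\,(\xi^2\wedge1)\qquad\text{for all }\xi,x\in\R .
\end{equation}

\textsl{Step 3. Optimality.} Let $v$ be admissible. The process $x_3$ is a martingale and $f$ is bounded, so $\E[x_3(T)x_4(T)]=\E\int_0^Tx_3f(x_2,x_3)\,dt$. For $t\ge T/2$ we have $x_2(t)=x_2(T/2)B(t)$ and $x_3(t)=x_3(T/2)+A(t)$, and $(A,B)$ is independent of $\F_{T/2}$. By \eqref{eq:pen} and the upper bound on $\psi$,
\[
\E[x_3(T)x_4(T)]\ge Ks_1^2\,\E[x_2(T/2)^2\wedge1],\qquad
2\E\psi(x_2(T))\le4e^{T\|\beta\|_2^2}\,\E[x_2(T/2)^2\wedge1].
\]
Take $K=4e^{T\|\beta\|_2^2}/s_1^2$. Then $J(v)\ge\E\int_0^Tv^2dt$. Since $J(0)=0$, this proves 1).

\textsl{Step 4. The adjoint processes.} The optimal trajectory is $y(t)=(t,0,x_3(t),0)$, and $f$ vanishes in a neighborhood of it. Let $e_1,\dots,e_4$ be the standard basis. Along the trajectory,
\[
g_x=0,\qquad\sigma_x=0,\qquad c_x=\beta\,e_2e_2^\top,\qquad h_x=x_3(T)e_4 .
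\]
So $p=x_3e_4$, $q=0$ and $\sum_\p Z^\p\pi_\p=\alpha e_4$ solve \eqref{eq:p}. Hence $\cH(t,x,v)=v^2+y_3(t-)f(x_2,x_3)$, and $\cH_{xx}=0$ along the trajectory. Formula \eqref{eq:P} converges absolutely and gives
\[
P(t)=-4e^{\|\beta\|_2^2(T-t)}e_2e_2^\top+e_3e_4^\top+e_4e_3^\top .
\]
With zero martingale part, this $P$ also solves the second-order adjoint equations of \cite{TL} and \cite{Lin2}. Both reduce here to $-P'=\sum_\p(\gamma_x^\p)^\top P\gamma_x^\p$ with $P(T)=h_{xx}$. Finally $\delta c=0$, so $\cN=0$. For $v=1$ the left side of \eqref{eq:MP} equals $1-2\chi(t)^2e^{\|\beta\|_2^2(T-t)}$. This proves 2) and 3). $\Box$

\medskip
Taking $\alpha=a$ and $\beta=b$, and combining the two theorems, we obtain the exact criterion.

\begin{cor}\label{cor:iff}
Let $0\le b\le a\in L^2(\nu)$. The maximum principle holds for every problem satisfying Assumption \ref{as:data} with envelopes $(a,b)$ if and only if $\int ab^2d\nu<\infty$.
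\end{cor}

The example contradicts Theorem 4.1 of \cite{Lin2} whenever $L^2(\nu)\not\subset L^3(\nu)$. There a fixed initial state corresponds to the constraint function $G(x_0,x)=x_0$ and the set $Q=\{0\}$. The multiplier of the cost cannot be zero, because then $p=0$ and the multiplier of the constraint would be zero too.

Higher-order adjoint equations do not help. If $f$ is replaced by $0$ and $\psi(s)$ by $s^2$, the data are unchanged on the open set $\{|x_2|<\epsilon(x_3)/2\}$, which contains the trajectory $y$. The cost becomes
\[
\E\int_0^T\big(1-2\chi(t)^2e^{\|\beta\|_2^2(T-t)}\big)v^2dt,
\]
and $u=0$ is no longer optimal. No condition that uses only the data near $y$ can distinguish the two problems.

\section{The critical decay rate}\label{sec:rate}

For $r\ge1$, consider the decay condition
\begin{equation}\label{eq:decay}
\sum_\p r^{2|\p|}|\gamma^\p(x,v)|^2\le C\jb{x}^2,\qquad\sum_\p r^{2|\p|}|\gamma_x^\p(x,v)|^2\le C .
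\end{equation}
The case $r=1$ is the hypothesis of \cite{Lin2}. Define
\[
r_*=\inf\Big\{r\ge1:\ \sup_\p r^{-|\p|}\|\pi_\p\|_3<\infty\Big\}\in[1,\infty].
\]
The set $\mathcal D=\{\vartheta\in\R^n:\int_{|z|>1}e^{\vartheta\cdot z}\nu(dz)<\infty\}$ is a convex neighborhood of the origin. If $\mathcal D\ne\R^n$, its \emph{asymmetry} is
\[
\kappa=\sup\{s>0:\ -s\vartheta\in\mathcal D\text{ for some }\vartheta\in\partial\mathcal D\}.
\]
Taking for $\vartheta$ a boundary point nearest to the origin shows that $1\le\kappa\le\infty$.

We call $\nu$ \emph{exponentially tempered} if it has a density with the following properties.
\begin{itemize}
\item It vanishes outside a closed convex cone $\Gamma$ with nonempty interior, where $\Gamma=\R^n$ is allowed.
\item It is bounded away from zero on bounded subsets of $\Gamma$.
\item It equals $e^{-(1+o(1))\lambda(z)}$ as $|z|\to\infty$ in $\Gamma$, where $\lambda:\R^n\to[0,\infty)$ is convex, positively homogeneous of degree one, and positive outside the origin.
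\end{itemize}
If $\Gamma=\R^n$, then $\overline{\mathcal D}$ is the convex body with support function $\lambda$, and $\kappa$ is the least number with $-\overline{\mathcal D}\subset\kappa\overline{\mathcal D}$. Thus
\begin{equation}\label{eq:kappa}
\kappa=\max_{z\ne0}\frac{\lambda(-z)}{\lambda(z)} .
\end{equation}
If $\Gamma\ne\R^n$, take $\vartheta\ne0$ with $\vartheta\cdot z\ge0$ on $\Gamma$. All its negative multiples lie in $\mathcal D$ and its large positive multiples do not, so $\kappa=\infty$.

For $0<k\le\infty$, put $S_k=\{\zeta\in\mathbb C:-k/2<\operatorname{Re}\zeta<1/2\}$ and
\[
\phi_k(\zeta)=\frac{\sin\omega\zeta}{\sin\omega(1-\zeta)},\quad\omega=\frac\pi{1+k}\quad(k<\infty),\qquad\qquad\phi_\infty(\zeta)=\frac\zeta{1-\zeta}.
\]

\begin{lem}\label{lem:conf}
The function $\phi_k$ maps $S_k$ conformally onto the unit disc, with $\phi_k(0)=0$ and $|\phi_k|=1$ on $\partial S_k$. It is increasing on $S_k\cap\R$, and $|\phi_k(\zeta)|\ge|\phi_k(\operatorname{Re}\zeta)|$ on $S_k$. Moreover
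\[
\frac1{\phi_k(1/3)}=2\cos\frac{\pi}{3(1+k)} .
\]
\end{lem}

\noindent Proof. Let $k<\infty$. The map $\zeta\mapsto\mathsf w=e^{2i\omega\zeta}$ sends $S_k$ conformally onto the half-plane $\omega-\pi<\arg\mathsf w<\omega$. In this variable, $\phi_k=e^{i\omega}(\mathsf w-1)/(e^{2i\omega}-\mathsf w)$, and $e^{2i\omega}$ is the reflection of $1$ in the boundary line. This proves the first assertion. On $S_k\cap\R$ the function is real and injective with $\phi_k'(0)>0$, so it increases. Next,
\[
|\phi_k(s+is')|^2=\frac{\sin^2\omega s+\sinh^2\omega s'}{\sin^2\omega(1-s)+\sinh^2\omega s'},
\]
which increases with $|s'|$ because it is less than one. The last identity is $\sin(2\omega/3)/\sin(\omega/3)=2\cos(\omega/3)$. The case $k=\infty$ is checked directly. $\Box$

\begin{theorem}\label{thm:rate}
Let Assumption \ref{as:exp} hold, and consider problems satisfying Assumption \ref{as:data}.

1) If $r>r_*$, the maximum principle holds for every problem satisfying \eqref{eq:decay}. If $1\le r<r_*$, it fails for a problem as in Theorem \ref{thm:ex} that satisfies \eqref{eq:decay}.

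2) If $\mathcal D\ne\R^n$, then
\[
r_*\ge2\cos\frac{\pi}{3(1+\kappa)}\ge\sqrt3 .
\]

3) If $\nu$ is exponentially tempered, then
\[
r_*=2\cos\frac{\pi}{3(1+\kappa)} .
\]

4) For every sequence of positive numbers $(\omega_d)_{d\ge1}$ there are a finite L\'evy measure on $(0,1]$ and a problem as in Theorem \ref{thm:ex} that satisfies \eqref{eq:decay} with $\omega_{|\p|}$ in place of $r^{2|\p|}$.
\end{theorem}

\noindent\textbf{Proof.} Let $\Pi_d$ be the space of polynomials of degree at most $d$ that vanish at the origin. In $L^2(\nu)$ it is spanned by the $\pi_\p$ with $|\p|\le d$, and there are at most $(d+1)^n$ of these.

\textsl{Step 1. The threshold.} Let $r>r_*$. The series $\sum_\p r^{-|\p|}|\pi_\p|$ converges in both $L^2(\nu)$ and $L^3(\nu)$. Under \eqref{eq:decay}, a constant multiple of its sum serves as both $a$ and $b$ in \eqref{eq:env}. So Theorem \ref{thm:mp} applies.

Let $1\le r<r_*$, and consider the Hilbert space of all $\beta=\sum_\p\beta_\p\pi_\p$ with $\sum_\p r^{2|\p|}\beta_\p^2<\infty$. If it were contained in $L^3(\nu)$, the closed graph theorem would give $\|\pi_\p\|_3\le Cr^{|\p|}$, contrary to $r<r_*$. So it contains a function $\beta\notin L^3(\nu)$. Apply Theorem \ref{thm:ex} with $\alpha=\beta$. The coefficients $\gamma^\p=\beta_\p(0,x_2,1,0)^\top$ satisfy \eqref{eq:decay}. This proves 1).

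\textsl{Step 2. The lower bound.} We may assume that $r_*<\infty$. Expansion in the $\pi_\p$ gives, for each $r>r_*$,
\begin{equation}\label{eq:nik}
\|Q\|_3\le C_r\,r^d\,\|Q\|_2,\qquad Q\in\Pi_d .
\end{equation}
Let $0<k<\kappa$, and choose $\vartheta\in\partial\mathcal D$ with $-k\vartheta\in\mathcal D$. By convexity, $s\vartheta\in\mathcal D$ for $-k\le s<1$, and $s\vartheta\notin\mathcal D$ for $s>1$. Hence $\zeta\mapsto e^{\zeta\vartheta\cdot z}-1$ is a holomorphic map from $S_k$ into complex $L^2(\nu)$. Compose it with $\phi_k^{-1}$ and expand in the unit disc:
\begin{equation}\label{eq:gen}
e^{\zeta\vartheta\cdot z}-1=\sum_{d\ge1}\phi_k(\zeta)^dQ_d(z),\qquad\limsup_{d\to\infty}\|Q_d\|_2^{1/d}\le1 .
\end{equation}
Here $Q_d\in\Pi_d$, because $\phi_k^{-1}(0)=0$.

Let $\zeta\in(1/3,1/2)$. If $r_*\phi_k(\zeta)<1$, then \eqref{eq:gen} converges in $L^3(\nu)$ by \eqref{eq:nik}. This would give $3\zeta\vartheta\in\mathcal D$, which is false. So $r_*\ge1/\phi_k(\zeta)$. Letting $\zeta\downarrow1/3$ and then $k\uparrow\kappa$ proves 2).

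\textsl{Step 3. Reduction to a line.} Let $\nu$ be exponentially tempered. Fix $\zeta_0\in(0,1/3)$ and $\epsilon>0$ with $3\zeta_0(1+2\epsilon)<1$. Let $Q\in\Pi_d$ with $\|Q\|_2=1$. The constants below do not depend on $d$ or $Q$.

Let $\Sigma$ be a parallelepiped spanned at the origin by $n$ linearly independent vectors of $\Gamma$. For $z\in\Gamma$ we have $z\in z+\Sigma\subset\Gamma$. Map $z+\Sigma$ affinely onto the unit cube and expand $Q$ in products of Legendre polynomials. Since the orthonormal Legendre polynomial of degree $i$ on $[0,1]$ is bounded by $\sqrt{2i+1}$, we get
\[
|Q(z)|^2\le C(d+1)^{2n}\int_{z+\Sigma}Q(z')^2dz' .
\]
On $z+\Sigma$ the density of $\nu$ is at least $C^{-1}e^{-(1+\epsilon)\lambda(z)}$. Hence
\[
|Q(z)|\le C(d+1)^ne^{(1+\epsilon)\lambda(z)/2},\qquad z\in\Gamma .
\]
Take any $e\in\Gamma$ with $\lambda(e)=1/(1+2\epsilon)$. Put $f(s)=Q(se)$ and $\iota=(1+\epsilon)/(1+2\epsilon)<1$. Uniformly in $e$,
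\begin{equation}\label{eq:line}
|f(s)|\le C(d+1)^ne^{\iota s/2}\quad(s\ge0),\qquad|f(s)|\le C(d+1)^ne^{\iota\kappa|s|/2}\quad(s\le0).
\end{equation}
The second bound is asserted only for $\kappa<\infty$. In that case $\Gamma=\R^n$, and it follows from \eqref{eq:kappa}.

\textsl{Step 4. The upper bound.} We apply a Bernstein--Walsh argument to the rational function
\[
F(\zeta)=\sum_{i=0}^df^{(i)}(0)\,\zeta^{-i-1}.
\]
It equals $\int_0^\infty f(s)e^{-\zeta s}ds$ for $\operatorname{Re}\zeta>0$, and $-\int_{-\infty}^0f(s)e^{-\zeta s}ds$ for $\operatorname{Re}\zeta<0$. By \eqref{eq:line}, $|F|\le C(d+1)^n$ on $\partial S_\kappa$. The function $F\phi_\kappa^{d+1}$ is holomorphic in $S_\kappa$, is continuous up to the boundary, and tends to zero at infinity. By the maximum modulus principle,
\[
|F(\zeta)|\le C(d+1)^n|\phi_\kappa(\zeta)|^{-d-1},\qquad\zeta\in S_\kappa .
\]
The closed curve $\{\zeta\in S_\kappa:|\phi_\kappa(\zeta)|=\phi_\kappa(\zeta_0)\}$ winds once around the origin. By Lemma \ref{lem:conf}, $\operatorname{Re}\zeta\le\zeta_0$ on it. Since $f(0)=0$, integration along this curve gives, for $s\ge0$,
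\[
|f(s)|=\Big|\frac1{2\pi i}\oint F(\zeta)(e^{\zeta s}-1)\,d\zeta\Big|\le C(d+1)^n\phi_\kappa(\zeta_0)^{-d}\,s\,e^{\zeta_0s}.
\]
As $e$ was arbitrary,
\[
|Q(z)|\le C(d+1)^n\phi_\kappa(\zeta_0)^{-d}\,|z|\,e^{\zeta_0(1+2\epsilon)\lambda(z)},\qquad z\in\Gamma .
\]
The function $|z|e^{\zeta_0(1+2\epsilon)\lambda(z)}$ belongs to $L^3(\nu)$ by the choice of $\epsilon$. Taking $Q=\pi_\p$ gives $r_*\le1/\phi_\kappa(\zeta_0)$. Letting $\zeta_0\uparrow1/3$ and using 2) proves 3).

\textsl{Step 5. Arbitrary weights.} Define numbers $\beta_j$ inductively, starting from $\beta_1=1$. Given $\beta_1,\dots,\beta_d$, let $Q_d\in\Pi_d$ satisfy $Q_d(1/j)=\beta_j$ for $j\le d$, and choose
\[
\beta_{d+1}\ge\max\Big\{2\beta_d,\ \sup_{[0,1]}|Q_d|,\ 2^d\omega_{d+1}\Big\}.
\]
Let $\nu$ give mass $\beta_j^{-3}$ to the point $1/j$, and put $\beta(1/j)=\beta_j$. Then $\nu$ is finite, and $\beta\in L^2(\nu)\setminus L^3(\nu)$. Since $\pi_{d+1}$ is orthogonal to $Q_d$,
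\[
\Big(\int\beta\,\pi_{d+1}\,d\nu\Big)^2\le\|\beta-Q_d\|_2^2\le\sum_{j>d}\beta_j^{-3}(2\beta_j)^2\le\frac8{\beta_{d+1}}\le\frac{8\cdot2^{-d}}{\omega_{d+1}} .
\]
Thus $\sum_d\omega_d(\int\beta\pi_d\,d\nu)^2<\infty$. Theorem \ref{thm:ex} with $\alpha=\beta$ proves 4). $\Box$

\medskip
For example, let $n=1$ and let $\nu$ have density $C_\pm|z|^{-1-Y}e^{-\lambda_\pm|z|}$ on $\{\pm z>0\}$, where $C_\pm,\lambda_\pm>0$ and $-1\le Y<2$. This covers double exponential jumps, the variance gamma process and the usual CGMY processes. Theorem \ref{thm:rate} gives
\[
r_*=2\cos\Big(\frac\pi3\cdot\frac{\min(\lambda_+,\lambda_-)}{\lambda_++\lambda_-}\Big).
\]
For the gamma and inverse Gaussian subordinators, $\kappa=\infty$ and $r_*=2$.

\section{Conclusions}\label{sec:concl}

For systems driven by a Brownian motion and multidimensional Teugels martingales, with a bounded control domain and a free terminal state, the second-order maximum principle holds throughout an envelope class exactly when the mixed third moment $\int ab^2d\nu$ is finite. For exponentially tempered L\'evy measures, the critical ratio for geometric decay of the Teugels coefficients is $2\cos\frac{\pi}{3(1+\kappa)}$. It depends only on the asymmetry of the tails, and not on the dimension or the small jumps. The counterexamples apply equally to any larger class of problems. The positive result has not been extended here to unbounded control domains or terminal constraints. The endpoint $r=r_*$ and the sharp threshold in the absence of a Brownian component are not decided.

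\end{document}
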